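# Scheduling equal-length jobs with convex resource costs: hardness for agreeable time windows and nearly optimal exponents under SETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scheduling, Resource leveling, Agreeable time windows, Parameterized complexity, Lower bounds

**Abstract.** We consider $n$ jobs of a common length $p$, with release dates and deadlines, on $m$ parallel machines. Each job has a resource type, and a sum of convex functions of the resource loads is to be minimized. A chain is a set of jobs of one type with agreeable time windows. For constant $m$ and a constant number $\rho$ of chains, Kis and Szögi (2024) gave a dynamic program with $O(n^{2m+\rho})$ states. We study how far this result can be improved. Take a single resource, required by some of the jobs, and any fixed strictly convex cost. If $m$ and $p$ are part of the input, the problem is strongly NP-hard and W[2]-hard in $m$, even when all windows are agreeable. Under the Strong Exponential Time Hypothesis (SETH), this case has no $O(n^{m-1-\varepsilon})$ algorithm for any fixed $m\ge3$. With two machines and one resource, the problem is W[2]-hard in $\rho$. We also give an $O(n^{m+\rho+1})$ algorithm for fixed $m$ and $\rho$. Under SETH, and with no bound on the number of resource types, neither the coefficient of $m$ nor that of $\rho$ in this exponent can be lowered.

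## 1. Introduction

We study the following problem, called $P_3$ by Kis and Szögi (2024). There are $m$ parallel machines and $n$ non-preemptive jobs of processing time $p$. Job $J_i$ has a release date $r_i$, a deadline $d_i$ and a type $\mu_i\in\{0,\dots,\nu-1\}$. All these data are integers. A schedule assigns to each job a starting time $S_i$ in its *start window* $[r_i,d_i-p]$. The load of type $k$ at time $\tau$ is

$$\ell_k(\tau)=|\{i : S_i\le \tau<S_i+p,\ \mu_i=k\}|.$$

The schedule is *feasible* if $\sum_k\ell_k(\tau)\le m$ for all $\tau$. Given convex functions $f_k$, we seek a feasible schedule minimizing

$$\sum_{k=0}^{\nu-1}\int_{r_{\min}}^{d_{\max}}f_k(\ell_k(\tau))\,d\tau .$$

A set of jobs is *agreeable* if it can be ordered so that both the release dates and the deadlines are non-decreasing. A *chain* is an agreeable set of jobs of one type. There are no precedence constraints. We write $\rho$ for the number of chains in a given partition of the jobs.

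Kis and Szögi solve $P_3$ in polynomial time when $m$ and $\rho$ are constants. Their dynamic program has $O(\rho^2n^{\rho+4})$ states for two machines, and the same count gives $O(n^{2m+\rho})$ in general. Their other two problems, in which all jobs have the same type or $p=1$, are solved by network flows, and $m$ does not enter the exponent. This raises the question whether $m$ and $\rho$ must appear in the exponent for $P_3$, and if so, with which coefficients. Our lower bounds concern a special case.

**Problem $P_3(f)$.** Jobs of type $0$ are *free*, that is, $f_0\equiv0$. The other jobs are *resource jobs*, and $f_k=f$ for $k\ge1$. Here $f$ is a fixed convex function with

$$\kappa:=f(0)-2f(1)+f(2)>0. \tag{1}$$

Condition (1) holds for every strictly convex function, and for $\max\{0,x-1\}$. For $\nu=2$ there is a single resource, and we obtain problem $P_2$ of Kis and Szögi with arbitrary $p$. Throughout, $p$ is part of the input.

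**Theorem 1.** *Consider $P_3(f)$ with $\nu=2$, restricted to instances in which the set of all jobs is agreeable.*

*(a) If $m$ is part of the input, the problem is strongly NP-hard, and W[2]-hard with parameter $m$.*

*(b) Under SETH, it cannot be solved in $O(n^{m-1-\varepsilon})$ time for any fixed $m\ge3$ and $\varepsilon>0$.*

**Theorem 2.** *Consider $P_3(f)$ with fixed $m\ge\nu\ge2$.*

*(a) The problem is W[2]-hard with parameter $\rho$.*

*(b) Fix $\rho\ge3\nu$, and let $q=m-2+(\nu-1)(\lfloor\rho/\nu\rfloor-2)$. Under SETH, instances with at most $\rho$ chains cannot be solved in $O(n^{q-\varepsilon})$ time for any $\varepsilon>0$.*

Both theorems hold even if all dates are $O(n^3)$. We complement them by a faster algorithm.

**Theorem 3.** *For fixed $m$ and $\rho$, problem $P_3$ can be solved with $O(n^{m+\rho+1})$ arithmetic operations.*

The instances of Theorem 1 have two chains, so under SETH their optimal exponent lies between $m-1$ and $m+3$. For the general problem, both coefficients are determined.

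**Corollary 1.** *Assume SETH. Suppose that for all fixed $m$ and $\rho$, and any number of types, $P_3$ can be solved in $O(n^{c_1m+c_2\rho+c_3})$ time, where $c_1,c_2,c_3$ are absolute constants. Then $c_1\ge1$ and $c_2\ge1$. The values $c_1=c_2=c_3=1$ are attained.*

Section 2 reviews earlier work, and Section 3 describes optimal schedules. Section 4 contains the reduction, from which the lower bounds are derived in Section 5. The algorithm is given in Section 6.

## 2. Related work

For equal-length jobs with time windows and no resource, Simons (1983) decides feasibility in polynomial time for any number of machines. Brucker and Kravchenko (2008) treat this setting by linear programming. Błażewicz (1979) decides feasibility for unit-time jobs with one resource of bounded capacity. Hardness results for resource leveling with individual processing times or precedence constraints are given by Drótos and Kis (2011) and by Bendotti et al. (2024). We are not aware of an earlier lower bound for $P_3$ with agreeable windows, or in terms of $m$ or $\rho$.

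The closest hardness result is due to Heeger and Molter (2025). They prove that minimizing the number of tardy equal-length jobs with release dates is NP-hard and W[2]-hard in $m$. We share with their reduction the idea that a nearly saturated machine records a choice in its starting times modulo $p$. In their problem one chooses which jobs are on time, whereas here every job must meet its window, and the windows in Theorem 1 are agreeable.

Elffers and de Weerdt (2014) prove NP-completeness for a single machine and two non-unit job lengths. From them we borrow the use of nested windows as stacks that carry information over long distances.

Van Bevern et al. (2016) and Dvořák et al. (2026) prove parameterized hardness in the number of precedence chains. Their jobs differ in length or size, and the order within a chain is imposed. In $P_3$ a chain is only a property of the windows, and jobs of one type from different chains can replace each other.

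Bringmann et al. (2026) give tight SETH bounds for pseudopolynomial algorithms on $m$ machines with arbitrary processing times. Our SETH bounds start from the variable-grouping argument of Pătraşcu and Williams (2010) for dominating sets.

## 3. Structure of optimal schedules

The following lemma is a version of Lemma 8 of Kis and Szögi (2024), which builds on Baptiste (2000). We prove it because we need the explicit bound on $h$.

**Lemma 1.** *Every feasible instance of $P_3$ has an optimal schedule in which each starting time is of the form $r_i+hp$ or $d_i+hp$ with an integer $|h|\le n$, and the jobs of each chain start in chain order. In particular, there is an integral optimal schedule.*

**Proof.** Take a feasible schedule and sort its $2n$ starts and completions by time, with completions first in case of ties. Consider the polytope of all starting time vectors that respect the windows and keep the events weakly in this order. Between two consecutive events, the set of running jobs depends only on the order. Hence all points of the polytope are feasible, and the cost is affine on it.

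There are finitely many orders, so a vertex of one of these polytopes is optimal. At a vertex, tight constraints of the form $S_i-S_j\in\{0,\pm p\}$ connect every job to a job that starts at an end of its start window. This gives the stated form. Finally, sorting the starting times within each chain preserves the window constraints and all loads. □

The next example shows the effect on which the reduction rests.

**Example 1.** Let $m=2$ and $p=10$. One resource job must start at time $5$. A second resource job has start window $[9,15]$, and a free job has start window $[11,16]$. The three jobs are agreeable. Suppose the rest of the schedule leaves the starting times $10+x$ and $15+x'$ for the last two jobs, where $x,x'\in\{0,1\}$. The second resource job can always go first, but then it overlaps the fixed job. It can go last, with no overlap, only if $x=1$ and $x'=0$. Thus the cost rewards one machine for being late while the other is early.

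## 4. A reduction from a covering problem

Section 4.1 expresses a covering problem by simple programs. Sections 4.2 and 4.3 describe the scheduling gadgets, Section 4.4 translates programs into instances, and Section 4.5 proves the translation correct. We write $[\mathcal P]$ for the truth value, $0$ or $1$, of a statement $\mathcal P$, and $z_+=\max\{z,0\}$.

### 4.1. Reformulation as a program with stacks

An instance of *$q$-Cover* consists of sets $A(g,a)\subseteq\{1,\dots,M\}$ for $g=1,\dots,q$ and $a=0,\dots,N$. The question is whether there are $a_1,\dots,a_q$ with $\bigcup_gA(g,a_g)=\{1,\dots,M\}$. We call $g$ a *group*. By repeating sets we may assume $N\ge q$.

A *program* has $m$ *tracks* $0,\dots,m-1$, and $\nu$ *stacks* $0,\dots,\nu-1$. Its variables range over $\{0,\dots,N\}$, and each variable belongs to one track. The program is a sequence of instructions of the following kinds.

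- $\mathrm{open}(v)$ and $\mathrm{close}(v)$. Each occurs once for every variable $v$, in this order, and $v$ is *live* between them. Two variables on the same track are never live together.
- $\mathrm{forbid}(v\in T,\ v'\in I)$, where $v\ne v'$ are live, $T\subseteq\{0,\dots,N\}$ is arbitrary, and $I\subseteq\{0,\dots,N\}$ is an interval.
- $\mathrm{push}_k(v)$ and $\mathrm{pop}_k(v)$, where $v$ is live and $k$ is a stack. For each $k$, these instructions form a balanced bracket sequence.

A matching pair $\mathrm{push}_k(v)$, $\mathrm{pop}_k(v')$ is a *link* on stack $k$. The program has *depth* $D$ if every bracket sequence has nesting depth at most $D$. A *solution* is an assignment of values to the variables such that no forbidden combination occurs and $v=v'$ for every link.

**Lemma 2.** *Let $m,\nu\ge2$. An instance of $q$-Cover can be converted into a program with $O(qM)$ instructions that has a solution exactly when a cover exists, in each of the following cases:*

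*(i) $q=m-1$, with a program of depth $0$;*

*(ii) $q=m-2+(\nu-1)D$ for some $D\ge1$, with a program of depth $D$.*

**Proof.** Partition $\{0,\dots,N\}$ into nonempty intervals $I_1,\dots,I_q$. For each element $j\in\{1,\dots,M\}$ we use a variable $y_j$ on track $0$. To *check* a variable $v$ for group $g$ and element $j$ means to issue

$$\mathrm{forbid}\big(v\in\{a: j\notin A(g,a)\},\ y_j\in I_g\big).$$

Suppose each group $g$ is checked for $j$ with a variable of value $a_g$. Then $y_j$ has an admissible value exactly when $j\in\bigcup_gA(g,a_g)$.

(i) Open one variable per group on tracks $1,\dots,m-1$. For each $j$ in turn, open $y_j$, check all groups, and close $y_j$. Then close the remaining variables.

(ii) Treat $m-2$ groups as in (i), on tracks $2,\dots,m-1$. Assign $D$ of the remaining groups to each stack $k\ge1$. At the beginning, for each such group, open a variable on track $1$, push it on its stack, and close it.

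A *move* from stack $k$ to stack $k'$ is the sequence $\mathrm{open}(z)$, $\mathrm{pop}_k(z)$, $\mathrm{push}_{k'}(z)$, $\mathrm{close}(z)$, with a new variable $z$ on track $1$. While $y_j$ is live, do the following for each $k\ge1$. Make $D$ moves from stack $k$ to stack $0$, checking each $z$ for its group while it is live. Then make $D$ moves back.

After the last element, empty the stacks using new variables on track $1$. The links say precisely that all variables of the same group are equal. □

Fix a program with $m\ge\nu\ge2$ and depth $D$. A *bit* is a pair $\xi=(v,a)$ with $1\le a\le N$. It belongs to the track of $v$, and under an assignment its value is $[v\ge a]$. Let $b(v)$ be $N$ times the number of variables opened before $v$, and let $W$ be $N$ times the total number of variables. The *threshold* of $\xi=(v,a)$ is

$$\theta(\xi)=b(v)+a\in\{1,\dots,W\}.$$

### 4.2. Slots and rows

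Let $p=mG$, where the integer $G\ge W+3$ is chosen later. The instance contains $2m$ free *frame jobs* with prescribed starting times:

- $tG$ for $t=0,\dots,m-1$;
- $tG+W$ for $t=n-m,\dots,n-1$.

The start windows of the other $n-2m$ jobs will lie in $[mG-1,\ (n-m-1)G+W]$.

Let $s_0\le\dots\le s_{n-1}$ be the sorted starting times of a schedule. We say that the job starting at $s_t$ occupies *slot* $t$. This slot lies on track $t\bmod m$, and its *offset* is $x_t=s_t-tG$.

**Lemma 3.** *A schedule is feasible if and only if $x_t\le x_{t+m}$ for all $t<n-m$. In that case $0\le x_t\le W$ for all $t$.*

**Proof.** At most $m$ jobs run at any time exactly when $s_{t+m}\ge s_t+p$ for all $t<n-m$. This is the stated inequality. The frame jobs occupy the first and the last $m$ slots, so the offsets on each track begin at $0$ and end at $W$. □

Each slot outside the frame is pinned, belongs to a row, or is a hole.

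A job *pinned* to slot $t$ has start window $[tG,tG+W]$.

A *row* on slots $t,\dots,t+\delta$, where $1\le\delta\le m-1$, consists of one resource job and $\delta$ free jobs. It has integer parameters $0\le\alpha\le W$ and $1\le\beta\le W+1$, and uses the start windows

$$E=[tG-1,\ (t+\delta)G+\beta-1],\qquad L=[tG+\alpha,\ (t+\delta)G+W].$$

In the *forward row* $F(\alpha,\beta)$, the resource job has window $E$ and the free jobs have window $L$. In the *reverse row* $R(\beta)$, we take $\alpha=0$, the resource job has window $L$, and the free jobs have window $E$.

A *hole* has no job of its own. Frame jobs, pinned jobs and row jobs are called *local*.

By Lemma 3, a pinned job occupies its slot, and the jobs of a row fill the slots of that row. Hence the non-local jobs fill exactly the holes.

The set of all local jobs is agreeable. Indeed, $E$ begins before $L$ and does not end after it. The start windows of two local jobs that are not in the same row are disjoint.

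**Lemma 4.** *Fix integer offsets in $[0,W]$. For a row on $t,\dots,t+\delta$, let $u=[x_t\ge\alpha]$ and $w=[x_{t+\delta}\ge\beta]$. The jobs of the row can always be assigned to its slots. In a forward row, the latest possible slot of the resource job is $t+u(\delta-w)$. In a reverse row, its earliest possible slot is $t+\delta w$.*

**Proof.** Slot $t$ always accepts window $E$, and it accepts $L$ exactly when $u=1$. Slot $t+\delta$ always accepts $L$, and it accepts $E$ exactly when $w=0$. The slots between them accept both.

In a forward row with $u=0$, the resource job must take slot $t$. If $u=1$, it can take exactly the slots $t,\dots,t+\delta-w$. In a reverse row $u=1$, so the resource job can take any slot if $w=0$, and it must take slot $t+\delta$ if $w=1$. □

### 4.3. Blocks

The slots outside the frame are divided into *blocks* of $4m$ consecutive slots. A block has an *anchor* $t$ among its first $m$ slots, and a parameter $\delta\in\{1,\dots,m-1\}$. Its first part consists of the slots $t,\dots,t+\delta$, and its second part of the slots $t+m,\dots,t+m+\delta$.

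The four basic blocks are listed below, each with a *formula*. The bits $\xi$ and $\xi'$ lie on different tracks, and the resource jobs have type $1$. Every slot not mentioned receives a pinned free job.

| Formula | Anchor and $\delta$ | First part | Second part |
|---|---|---|---|
| $1-\xi$ | $t$ on the track of $\xi$; $\delta=1$ | resource job pinned to $t+1$ | $F(\theta(\xi),W+1)$ |
| $\xi$ | $t+1$ on the track of $\xi$; $\delta=1$ | $R(\theta(\xi))$ | resource job pinned to $t+m$ |
| $\delta(1-\xi)+\xi\xi'$ | $t$ and $t+\delta$ on the tracks of $\xi$ and $\xi'$ | resource job pinned to $t+\delta$ | $F(\theta(\xi),\theta(\xi'))$ |
| $\delta(1-\xi)\xi'$ | $t$ and $t+\delta$ on the tracks of $\xi$ and $\xi'$ | $R(\theta(\xi'))$ | $F(\theta(\xi),W+1)$ |

For $k\ge1$ and $\varphi\in\{\xi,1-\xi\}$, the *hole block* $H_k(\varphi)$ is obtained from the basic block with formula $\varphi$ by three changes:

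1. The resource job of the row gets type $k$.
2. The pinned resource job is removed, and its slot becomes a hole.
3. The $\nu-2$ jobs pinned to $t+2,\dots,t+\nu-1$ get the types in $\{1,\dots,\nu-1\}\setminus\{k\}$, one each.

The slots in the last step lie between the two parts, since $\nu\le m$. The formula of $H_k(\varphi)$ depends on the job in the hole. It is $0$ for type $0$, it is $\varphi$ for type $k$, and it is $1$ for any other type.

A row with parameter $\theta(\xi)$ compares it with the offset $x$ of a slot on the track of $\xi$. We call $[x\ge\theta(\xi)]$ the block's *reading* of $\xi$.

In a feasible schedule, a block contains at most one pair of resource jobs of the same type. If they occupy slots $t_1<t_2$, the *score* of the block is $(m-(t_2-t_1))_+$. If there is no such pair, the score is $0$.

**Lemma 5.** *Fix integer offsets in $[0,W]$ and the jobs in the holes. The score of a block is at least its formula evaluated at its readings. A suitable arrangement of its rows attains equality if the block is basic, or if it is a block $H_k(\varphi)$ whose hole holds type $0$ or $k$.*

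**Proof.** Two resource jobs of the same type in slots $t+a$ and $t+m+a'$ give the score $(a-a')_+$. By Lemma 4, the minimum scores of the four basic blocks are

$$1-\xi,\qquad \xi,\qquad \delta-\xi(\delta-\xi'),\qquad(\delta\xi'-\delta\xi)_+ .$$

These equal their formulas.

In $H_k(\varphi)$, a free job in the hole gives score $0$, and a job of type $k$ acts as the removed pinned job. A job of any other type is fewer than $m$ slots away from the pinned job of that type, so the score is at least $1$. □

Let $B$ be the number of blocks, so that $n=4mB+2m$, and set $G=2BW+2$. The score $\sigma$ of a schedule is the sum of the scores of its blocks. Its *overlap* $\Omega$ is the sum, over all pairs of resource jobs of the same type, of the time during which both run.

**Lemma 6.** *The cost of a feasible schedule equals a constant plus $\kappa\Omega$, and $|\Omega-G\sigma|\le BW$.*

**Proof.** The last $m$ slots of each block hold free jobs. Since $s_{t+m}\ge s_t+p$, resource jobs in different blocks do not overlap. Thus every resource load $\ell$ is at most $2$, and

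$$f(\ell)=f(0)+(f(1)-f(0))\ell+\kappa[\ell=2].$$

The integrals of the first two terms do not depend on the schedule, which proves the first claim.

Jobs in slots $t_1<t_2$ overlap for $\big((m-(t_2-t_1))G+x_{t_1}-x_{t_2}\big)_+$ time units. This differs from $G(m-(t_2-t_1))_+$ by at most $W$. Summing over the blocks gives the second claim. □

### 4.4. Translation of the instructions

Each instruction is replaced by a sequence of blocks, in program order.

**Forbid instructions.** Let $\xi,\xi'$ be bits on different tracks. Up to an additive constant, each of $\pm\xi$ and $\pm\xi\xi'$ is a sum of at most $m^2$ formulas of basic blocks. This is clear for $\pm\xi$. For the products, use the identities

$$\xi\xi'+\delta=\big(\delta(1-\xi)+\xi\xi'\big)+\delta\cdot\xi,$$

$$-\xi\xi'+\delta^2=\delta(1-\xi)\xi'+\delta\cdot(1-\xi')+(\delta-1)\cdot(\xi\xi'+\delta).$$

They require $\delta+1$ and $\delta(\delta+1)$ blocks, respectively.

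Now consider $\mathrm{forbid}(v\in T,v'\in I)$. We have the standard expansion

$$[v\in T]=[0\in T]+\sum_{a=1}^N\big([a\in T]-[a-1\in T]\big)\,[v\ge a].$$

The corresponding expansion of $[v'\in I]$ has at most two nonzero terms, since $I$ is an interval. Multiplying out, we obtain $O(m^2N)$ basic blocks whose formulas sum to $[v\in T]\,[v'\in I]$ plus a constant. These blocks replace the instruction.

**Stack instructions.** For $\mathrm{push}_k(v)$ we take one block with formula $1-\xi$ for each bit $\xi$ of $v$. These formulas sum to $N-v$. For $\mathrm{pop}_k(v)$ we instead take one block with formula $\xi$ for each bit, and the sum is $v$.

In both cases we append a *segment* of $2N\lambda$ hole blocks, where $\lambda=2D+1$. Let $\bar k=0$ if $k\ge1$, and $\bar k=1$ if $k=0$. We say that the segment *involves* the types $k$ and $\bar k$. Under an assignment, each of its holes has an *intended type*:

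- For each $a=1,\dots,N$, the first half has $\lambda$ holes intended for $k$ if $v\ge a$, and for $\bar k$ otherwise.
- For each $a=1,\dots,N$, the second half has $\lambda$ holes intended for $\bar k$ if $v\ge a$, and for $k$ otherwise.

The block used for such a hole is $H_{\max\{k,1\}}(\varphi)$. Here $\xi=(v,a)$, and $\varphi\in\{\xi,1-\xi\}$ is chosen to vanish exactly when the intended type is nonzero. Consequently, the formula of a hole block is $1$ if its hole holds a resource job that is not of the intended type, and $0$ otherwise.

Under every assignment, the segment has $N\lambda$ holes intended for each of its two types. Of those intended for $k$, exactly $\lambda v$ are in the first half.

**Storage jobs.** Let $e$ be a link on stack $k$, formed by $\mathrm{push}_k(v)$ and $\mathrm{pop}_k(v')$. Its *span* is the set of holes between the midpoints of its two segments. Let $c(e)$ be the number of segments involving $k$ that lie strictly between these two, and put $\Delta(e)=N\lambda(c(e)+1)$. The number of holes in the span that are intended for $k$ is

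$$\lambda(N-v)+N\lambda\,c(e)+\lambda v'=\Delta(e)+\lambda(v'-v). \tag{2}$$

For each $k$ we also add a *root*. Its span consists of all holes, and its value $\Delta$ is $N\lambda$ times the number of segments involving $k$. Under every assignment, this is the total number of holes intended for $k$.

The root and the links on stack $k$ form a tree under inclusion of spans. For each node $e$ of this tree we create

$$\Delta(e)-\sum_{e'\text{ child of }e}\Delta(e')$$

*storage jobs* of type $k$. This number is nonnegative, because each child $e'$ accounts for $c(e')+2$ of the segments counted for $e$, and different children account for different segments. The start window of these jobs is $[t_1G,t_2G+W]$, where $t_1$ and $t_2$ are the first and the last hole in the span of $e$.

The number of storage jobs of type $k$ equals the number of holes intended for $k$. In particular, there are as many storage jobs as holes.

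**Open and close instructions.** Call the blocks defined so far *working blocks*. For a bit $\xi$, let

$$K(\xi)=1+m\cdot(\text{number of working blocks that read }\xi).$$

For every bit $\xi$ of $v$, the instruction $\mathrm{open}(v)$ contributes $K(\xi)$ blocks with formula $1-\xi$, and $\mathrm{close}(v)$ contributes $K(\xi)$ blocks with formula $\xi$. These are the *guards* of $\xi$. Under every assignment, their formulas sum to $K(\xi)$.

This completes the instance. For any assignment and any filling of the holes, the sum of all formulas is

$$\Phi=Z+\gamma+\sum_{\text{links}}(v'-v)+\eta . \tag{3}$$

Here $\gamma$ is the number of violated forbid instructions, and $\eta$ is the number of holes holding a resource job that is not of the intended type. The integer $Z$ is the sum of the additive constants above, and it is computed during the construction.

### 4.5. Correctness

**Lemma 7.** *The instance is feasible. If the program has a solution, then some feasible schedule has score $Z$.*

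**Proof.** Take an assignment with $v=v'$ for all links; the zero assignment is one. On the track of $v$, use the offset $b(v)+v$ from the first block of $\mathrm{open}(v)$ until the next variable on that track is opened, or until the final frame. Use offset $0$ before the first variable of a track, and $W$ in the final frame.

By the definition of $b$, the offsets are non-decreasing on each track. Every block that reads a bit $(v,a)$ lies between the beginning of $\mathrm{open}(v)$ and the end of $\mathrm{close}(v)$, so its reading is $[v\ge a]$.

For a node $e$ of the tree of stack $k$, consider the holes intended for $k$ that lie in its span but in no span of a child. By (2), their number equals the number of storage jobs of $e$. Put these jobs there. Every hole then holds its intended type, so $\eta=0$.

Arrange the rows as in Lemma 5. By Lemma 3 the schedule is feasible, and by (3) its score is $Z+\gamma$. For a solution, $\gamma=0$. □

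**Lemma 8.** *If an integral feasible schedule has score $\sigma\le Z$, then the program has a solution.*

**Proof.** For a variable $v$, let $x(v)$ be the offset of the last slot on its track within the blocks of $\mathrm{open}(v)$. Assign to $v$ the value $\min\{N,(x(v)-b(v))_+\}$. Then each bit $\xi$ of $v$ has the value $[x(v)\ge\theta(\xi)]$. We evaluate $\Phi$ for this assignment and for the schedule's filling of the holes.

First we show that $\sigma\ge\Phi$. By Lemma 3, the readings of a bit are non-decreasing in time. Its opening guards read at most its value, and all later blocks read at least its value. By Lemma 5, the guards of $\xi$ therefore score at least $K(\xi)$ in total.

Call $\xi$ *unstable* if some working block's reading differs from its value. In that case the value is $0$, all opening guards read $0$, and all closing guards read $1$. So the guards of $\xi$ score at least $2K(\xi)$, which is a surplus of $K(\xi)$ over their contribution to $\Phi$.

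A working block that reads no unstable bit scores at least its contribution to $\Phi$. Any other working block falls short by less than $m$, since scores are nonnegative and formulas are at most $m-1$. By the choice of $K(\xi)$, the surpluses cover these shortfalls. Thus $\Phi\le\sigma\le Z$, and (3) gives

$$\gamma+\sum_{\text{links}}(v'-v)+\eta\le0. \tag{4}$$

Next, call a hole *wrong* if its job is not of the intended type. The number of free storage jobs equals the number of holes intended for type $0$. Hence the number of wrong holes holding a free job equals the number of holes that are intended for type $0$ but hold a resource job. The latter number is at most $\eta$, so there are at most $2\eta$ wrong holes.

For a link $e$ on stack $k$, let $\omega(e)$ be the number of wrong holes in its span that hold a job of type $k$. The $\Delta(e)$ storage jobs of $e$ and of its descendants have type $k$ and lie in this span. By (2),

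$$\lambda(v'-v)\ge-\omega(e). \tag{5}$$

A wrong hole is counted only for links on the stack given by the type of its job, and thus for at most $D$ links. Summing (5) yields $\sum_{\text{links}}(v'-v)\ge-2D\eta/\lambda$. Since $\lambda=2D+1$, inequality (4) implies

$$\gamma+\eta/\lambda\le0 .$$

Therefore $\gamma=\eta=0$, and no hole is wrong. Now (5) gives $v'\ge v$ for every link, and (4) forces equality throughout. The assignment is a solution. □

**Proposition 1.** *Let $m\ge\nu\ge2$. From a program with $\Lambda$ instructions and depth $D$, one can construct an integer $\Omega^*$ and a feasible instance of $P_3(f)$, with $m$ machines and $\nu$ types, such that:*

1. *The program has a solution if and only if the optimal schedules have overlap at most $\Omega^*$.*
2. *There are $n=O(m^2(m^2+D)N\Lambda)$ jobs, and all dates are $O(n^3)$. The construction time exceeds this bound on $n$ by at most a polylogarithmic factor.*
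3. *The jobs split into at most $\nu(D+2)$ chains. If $D=0$, the set of all jobs is agreeable.*

**Proof.** Put $\Omega^*=GZ+BW$. By Lemma 6 and (1), the optimal schedules are those of minimum overlap. If the program has a solution, this minimum is at most $\Omega^*$ by Lemmas 6 and 7.

Conversely, suppose that the minimum is at most $\Omega^*$. Take an integral optimal schedule, which exists by Lemma 1. Its score satisfies $G\sigma\le GZ+2BW<G(Z+1)$. Hence $\sigma\le Z$, and Lemma 8 applies.

There are $B_0=O((m^2+D)N\Lambda)$ working blocks, and each reads at most two bits. There are $W\le N\Lambda$ bits, so the number of guards lies between $2W$ and $2W+4mB_0$. This gives the bound on $n$. It also shows that $W\le B\le n$, so $G=O(n^2)$ and all dates are $O(n^3)$. All quantities in the construction are obtained by a constant number of passes over the instructions and the blocks.

For each type, the local jobs form one chain. The nodes on one level of its tree have disjoint spans, so their storage jobs also form a chain. There are at most $D+1$ levels. If $D=0$, all jobs are local. □

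## 5. Lower bounds for problem $P_3$

SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $V$ variables cannot be solved in $O(2^{(1-\varepsilon)V})$ time (Impagliazzo and Paturi, 2001). We use two standard facts about $q$-Cover.

First, let the sets of every group be the closed neighborhoods in a graph. Then $q$-Cover asks for a dominating set of size at most $q$. Thus it is NP-hard, and W[2]-hard with parameter $q$ (Downey and Fellows, 1995).

Second, for fixed $q\ge2$ and $0<\varepsilon\le1$, SETH excludes an algorithm for $q$-Cover with running time $N^{q-\varepsilon}M^{O(1)}$ (Pătraşcu and Williams, 2010). To see this, split the variables of a $k$-CNF formula into $q$ groups of at most $\lceil V/q\rceil$ variables. Let $A(g,a)$ be the set of clauses satisfied by the $a$th truth assignment of group $g$. Then $N=O(2^{V/q})$ and $M=O(V^k)$, so such an algorithm would decide satisfiability in $2^{(1-\varepsilon/q)V}V^{O(k)}$ time.

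### 5.1. Agreeable time windows

**Proof of Theorem 1.** Apply Lemma 2(i) and Proposition 1 with $m=q+1$, $\nu=2$ and $D=0$. We obtain an agreeable instance with $n=O(m^5NM)$ jobs and polynomially bounded data. This proves (a).

For fixed $m$ we have $n=O(NM)$. An $O(n^{m-1-\varepsilon})$ algorithm, where we may assume $\varepsilon<1$, would solve $q$-Cover in $N^{q-\varepsilon}M^{O(1)}$ time. This proves (b). □

**Remark 1.** Theorem 1 extends to every fixed convex $f$ that is not affine on the nonnegative integers. Choose an integer $c\ge1$ with $f(c-1)-2f(c)+f(c+1)>0$. Then part (a) still holds, and part (b) holds with exponent $m-c-2-\varepsilon$ for $m\ge c+4$.

To prove this, build the instance on $q+3$ tracks, with no variables on the first or the last track. In each product, let $\xi$ be the bit on the lower track. Then no row passes from the last track to track $0$. Since $G\ge W+3$, no start window contains a time $hp-2$ with integer $h$.

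Now add $c-1$ machines, and $c-1$ resource jobs fixed to start at $hp-2$ for $h=0,1,\dots$, until the original horizon is covered. The jobs remain agreeable. Throughout that horizon, the new jobs occupy $c-1$ machines and raise the load by $c-1$. This replaces $f(x)$ by $f(x+c-1)$, which satisfies (1).

In particular, the result covers the overload cost $\max\{0,x-c\}$ for every fixed capacity $c\ge1$. If instead $f$ is affine on the nonnegative integers, all feasible schedules have the same cost, and the algorithm of Simons (1983) applies.

### 5.2. A bounded number of chains

**Proof of Theorem 2.** For (a), add groups of empty sets to the covering instance until the number of groups has the form $m-2+(\nu-1)D$. This is possible with $1\le D\le q$. Lemma 2(ii) and Proposition 1 give, in polynomial time, an equivalent instance with at most $\nu(q+2)$ chains.

For (b), take $D=\lfloor\rho/\nu\rfloor-2\ge1$. The instance has at most $\rho$ chains and $n=O(NM)$ jobs. If $q\ge2$, the bound follows as in Theorem 1. If $q=1$, it holds because $n$ starting times must be output. □

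The reduction in (a) has polynomial size and polynomially bounded data. As a by-product, $P_3$ with unrestricted windows, whose complexity Kis and Szögi (2024) ask about, is strongly NP-hard already for $m=\nu=2$.

**Proof of Corollary 1.** The instances of Theorem 1 have two chains. Hence $c_1m+2c_2+c_3\ge m-1$ for all $m\ge3$, and so $c_1\ge1$.

Next take $\rho=2\nu^2$ and $m\ge\nu\ge2$ in Theorem 2. Then

$$q=m-2+2(\nu-1)^2=m+\rho-\sqrt{8\rho}.$$

With $m=\nu$ we obtain $c_1\nu+2c_2\nu^2+c_3\ge2\nu^2-3\nu$ for all $\nu\ge2$, and so $c_2\ge1$. The last claim is Theorem 3. □

## 6. A faster dynamic program

As in Kis and Szögi (2024), we record how many jobs of each chain have been started. We save states in two ways. The running jobs are described relative to the current time, and periods in which all machines are busy are skipped.

**Proof of Theorem 3.** Types without jobs contribute a constant, so we may assume $\nu\le\rho$. Let $C$ be the set of points $r_i+hp$ and $d_i+hp$ in $[r_{\min},d_{\max}]$ with integer $|h|\le n+1$. Then $|C|=O(n^2)$. These points lie in at most $2n$ residue classes modulo $p$, so every interval $(\tau,\tau+p]$ contains at most $2n$ of them.

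A state is a tuple $(\tau,i_1,\dots,i_\rho,Q)$, where:

- $\tau\in C$ is the current time;
- $i_j$ is the number of started jobs of chain $j$;
- $Q$ is a multiset of at most $m-1$ running jobs, each given by its type and a completion time in $C\cap(\tau,\tau+p]$.

To *advance* to $\tau'$ means to pay $(\tau'-\tau)\sum_kf_k(|Q_k|)$, to delete the entries completing at $\tau'$, and to make $\tau'$ the current time. Here $Q_k$ consists of the entries of type $k$ before the deletion. A state has the following outgoing arcs.

1. Advance to the next point of $C$.
2. Start the next job of some chain at $\tau$, provided that its start window contains $\tau$ and $\tau+p\in C$, and add it to $Q$. If now $|Q|=m$, advance on the same arc to the earliest completion time in $Q$.

Every arc increases $\tau+\sum_ji_j$, so the graph is acyclic. The initial state has time $r_{\min}$ and no job started. The final state has time $d_{\max}$, all jobs started, and $Q=\emptyset$.

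No advance passes a completion time, and at most $m$ jobs run at once. Thus every path from the initial to the final state describes a feasible schedule whose cost is the length of the path. Conversely, the optimal schedule of Lemma 1 has all its starts and completions in $C$, and it starts no job while $m$ jobs are running. It is therefore described by such a path.

There are $O(n^2\cdot n^\rho\cdot n^{m-1})$ states, each with at most $\rho+1$ outgoing arcs. Storing each completion time by its rank in $C$ relative to $\tau$ lets us index the states in an array. A shortest path is then found, or infeasibility detected, with $O(n^{m+\rho+1})$ operations. □

**Remark 2.** The multiset $Q$ can also be stored as $\nu p$ counters of size at most $n$. Hence $P_3$ is polynomial for fixed $p$ and $\rho$, even if $m$ is part of the input. Unless P = NP, the processing time must therefore be unbounded in Theorem 1(a).

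## 7. Conclusions

Unless FPT = W[2], neither the number of machines nor the number of chains can be removed from the exponent in the algorithm of Kis and Szögi, even for a single resource. Under SETH, both coefficients in the exponent $m+\rho+1$ are optimal when the number of types is unrestricted.

Some gaps remain. For agreeable instances with one resource, our bounds on the exponent are $m-1$ and $m+3$. For one resource and $\rho$ chains, they place the coefficient of $\rho$ between $1/2$ and $1$. Our reduction uses several chains per type, so it does not settle the dependence on $\nu$ when each type forms a single chain. Finally, the lower bounds concern exact optimization. They do not determine the complexity of deciding feasibility for agreeable jobs under a hard resource capacity.
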